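# Fitting Jump Regression Surfaces Without Smoothness Conditions On The Jump Location Curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence rates for a surface fitted near its jumps usually rest on tangents or other smoothness of the jump location curves. This paper removes such conditions. Near a given point, the surface may switch in any manner among finitely many branches with bounded second derivatives. The errors are i.i.d. with an unknown law of mean zero and finite variance. The surface must be bounded, and Lipschitz on one small square whose position is unknown.

From $N$ observations on a grid, we construct a fitted value that lies within $C\rho_n$ of the value of a branch, simultaneously at all such points, where $\rho_n$ is an explicit function of the local jump sizes. It is of order $(\log N/N)^{1/3}$ when the branch values are separated, and it rises to $(\log N/N)^{1/(4K-1)}$ when $K$ branches meet. The same bound holds for the error about the true value if the branch through the point fills a prescribed fraction of its neighborhoods, and the distance to a change of branch, multiplied by the jump size, exceeds $C(\log N/N)^{1/2}$. For normal errors, minimax lower bounds show that the rate is sharp for every configuration of jump sizes and that the order of this distance cannot be reduced. The procedure needs neither the number of branches nor the jump sizes. It is not computationally efficient.

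**Key Words:** Adaptive estimation; Characteristic function; Image reconstruction; Jump-preserving surface estimation; Minimax rate; Mixtures; Singular points; Uniform convergence.

## 1 Introduction

We study the estimation of a regression surface near its jumps when the set of jumps has no regular shape. Coastlines, foliage and fine textures produce images of this kind. The observations are

$$z_y=f(y)+\epsilon_y,\qquad y\in\{(i/n,j/n):1\le i,j\le n\}\subset\Omega=[0,1]^2. \tag{1.1}$$

Write $N=n^2$ and $\delta_n=(\log N/N)^{1/2}$. Our standing assumption is the following.

**(S)** The errors are i.i.d. with mean zero and variance $\sigma^2<\infty$. The function $f$ is bounded, and it is Lipschitz on some square in $\Omega$. Neither the error law nor the square is known.

Qiu (2004) fitted planes in the four quadrants around a point, and then either averaged the four fitted values or kept the one with the smallest residual sum of squares. His main result, Theorem A.3 of that paper, assumes four error moments and a surface that is twice continuously differentiable off the jump location curves (JLCs). It gives the almost sure rate $n^{-2/3}\log n$, uniformly at a fixed distance from the JLCs and the border, and pointwise near the JLCs. Singular points, where JLCs cross or lack one-sided tangents, are excluded.

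Tangents are needed there to ensure that some quadrant lies essentially on one side of the curve. At the center of a spiral, or inside a texture, every window of a useful size may contain both sides. We therefore keep the whole window and treat its observations as a mixture. The heights of the sides can be estimated from it even though individual observations cannot be assigned to sides.

Say that $f$ is a *selection* from the *branches* $f_1,\dots,f_K$ on a set if it equals one of them at each point of that set. The sets on which the different branches are taken are unrestricted. For $a\in\mathbb R^K$ and $t>0$, put

$$\langle v\rangle_t=\min\{1,\max(t,|v|)\},\qquad \Delta_a(t)=\min_k\prod_{j\ne k}\langle a_j-a_k\rangle_t,$$

with an empty product equal to one. Let $\rho_n(a)$ be the unique solution of

$$t^{3/2}\Delta_a(t)^2=\delta_n. \tag{1.2}$$

Since $t^{K-1}\le\Delta_a(t)\le1$ for $t\le1$,

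$$(\log N/N)^{1/3}\le\rho_n(a)\le(\log N/N)^{1/(4K-1)}. \tag{1.3}$$

Suppose that near $x$ the surface is a selection from branches with bounded second derivatives, and let $a=(f_1(x),\dots,f_K(x))$. Our main result, Theorem A.3 below, says that under (S) the fitted value $\widehat f(x)$ is within $C\rho_n(a)$ of some $f_k(x)$, simultaneously for all such $x$. Thus the jumps are not blurred, whatever their geometry. The fitted value is within $C\rho_n(a)$ of $f(x)$ itself under two more conditions. The branch through $x$ must fill a prescribed fraction of the neighborhoods of $x$, and there must be no change of branch within distance $C\delta_n/\kappa$, where $\kappa$ is the local jump size. Theorem A.4 gives matching lower bounds for normal errors. Some strip must be excluded, because uniform consistency across an unknown jump is impossible (see, e.g., Peng 2026, Appendix D).

There is a large literature on edges with some regularity. Korostelev and Tsybakov (1993) developed the minimax theory for smooth boundaries. Dossal, Le Pennec and Mallat (2011) obtained adaptive rates in integrated loss, and Kim and Ohn (2026) estimated piecewise smooth boundaries. Polzehl and Spokoiny (2003) bounded the pointwise error near smooth edges of piecewise constant images, and Zhang (2026) studied elementwise errors of total variation denoising. Hillebrand and Müller (2007) showed that an M-smoother preserves corners. Arias-Castro, Salmon and Willett (2012) considered thin features and textures, and showed that Yaroslavsky's filter imitates an oracle that knows the regions when the noise is small compared with the jumps. Here the noise level is fixed and the jumps may be small.

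The closest methods come from mixture models. Huang, Li and Wang (2013), Butucea, Ngueyep Tzoumpe and Vandekerkhove (2017), and Werner, Holzmann and Vandekerkhove (2020) studied nonparametric mixtures of regressions. The second of these papers uses Fourier transforms, and the third obtains uniform rates. They assume random labels with smooth probabilities, a given number of components, and normal or symmetric errors. For a mixture with $K$ components and $m$ i.i.d. observations, Heinrich and Kahn (2018) found the minimax rate $m^{-1/(4K-2)}$ for the mixing distribution, and Wu and Yang (2020) obtained rates that depend on the separation of normal components. Three devices in our proofs come from that literature: polynomials vanishing at the components (Lindsay 1989; Wu and Yang 2020), the grouping of nearby components, and lower bounds by moment matching. We apply them to deterministic labels, to components that vary and may cross within a window, and to an unknown error law.

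Compared with the theorem of Qiu (2004), our result needs two moments instead of four. In the smooth regions it gives the rate $n^{-2/3}(\log n)^{1/3}$, which is optimal even without jumps (Stone 1982). The main gain is that this rate persists, uniformly, at singular points of any shape when the branch values are separated, and that the exact loss is identified when they are not.

Section 2 defines the procedure, and Section 3 discusses its parameters. Section 4 gives examples, and Section 5 contains some remarks. The theorems and their proofs are in Appendix A.

## 2 The Surface Fitting Procedure

Distances in the plane are measured in the maximum norm, and $B(x,r)=\{y\in\Omega:|y-x|\le r\}$. Rectangles have sides parallel to the axes. A sum over a set $R$ runs over its design points, whose number is $\#R$. For a function $g$ on $\Omega$ with a Lipschitz gradient, $\|g\|$ is the largest of the essential suprema of $|g|$ and of its first and second partial derivatives in absolute value.

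We first estimate $\varphi(\xi)=Ee^{\mathrm i\xi\epsilon_y}$ at the frequencies

$$\Xi=\{j/q:j\in\mathbb Z,\ |j|\le q\},\qquad q=\lceil\log N\rceil.$$

Let $\nu=\lfloor\sqrt n\rfloor$. Starting from a corner, group the design points into *cells* of $\nu\times\nu$ points. Group the cells into a $q\times q$ array of square *blocks*, each $\lfloor n/(q\nu)\rfloor$ cells wide, and ignore the remaining margin. For a block $D$, let

$$T_D(\xi)=\frac1{\#D}\sum_{y\in D}\exp\{\mathrm i\xi(z_y-\bar z_y)\},$$

where $\bar z_y$ is the mean observation in the cell of $y$. Variation of $f$ within cells tends to reduce $|T_D|$. We therefore retain the $q$ blocks with the largest scores $\sum_{\xi\in\Xi}|T_D(\xi)|$. Let $\widehat\varphi(\xi)$ be the median of their values $T_D(\xi)$, taken separately for real and imaginary parts.

A real function $g$ *passes* on a rectangle $R$ if

$$\Big|\sum_{y\in R}\big\{e^{\mathrm i\xi z_y}-\widehat\varphi(\xi)e^{\mathrm i\xi g(y)}\big\}\Big|\le7(\#R\log N)^{1/2}\quad\text{for all }\xi\in\Xi. \tag{2.1}$$

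A *local fit* at $x$ consists of an integer $A\ge1$, a number $\rho\in\{2^{-2},2^{-3},\dots\}$, branches $g_1,\dots,g_K$ with $K\le A$ and $\|g_k\|\le A$, and a label $k(y)\in\{1,\dots,K\}$ for each design point of the window $W=B(x,h)$. With $a=(g_1(x),\dots,g_K(x))$, we require

$$\rho^{3/2}\Delta_a(\rho)^2\ge e^{A^3}\delta_n,\qquad h=e^{-A^2}\rho^{1/2}. \tag{2.2}$$

The fit is *admissible* if $g(y)=g_{k(y)}(y)$ passes on every rectangle in $W$. The *share* of a branch is the fraction of the design points of $W$ that carry its label.

Fix $w\in(0,1]$. The estimator at $x\in\Omega$ is obtained as follows.

- Take an admissible fit with the smallest $\rho$, and let $\widehat K$ be its number of branches. If no fit is admissible, set $\widehat f(x)=0$.
- Call $g_k(x)$ a *candidate* if $g_k$ has share at least $w/(4\widehat K)$. At least one branch qualifies.
- For each candidate $v$, find the smallest $r$ such that the constant function $v$ fails to pass on $B(x,r)$, with $r=\infty$ if there is none.
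- Let $\widehat f(x)$ be a candidate for which this radius is largest.

Ties may be broken in any way. There are finitely many choices of $A$, $K$, $\rho$ and the labels, and for each choice the admissible branches form a compact set in the uniform norm, so a measurable choice is possible.

Choosing the simplest fit that passes residual tests on many sets follows Davies and Kovac (2001). The growing windows in the last two steps follow Lepski (1990) and Polzehl and Spokoiny (2003).

## 3 Parameter Selection

The only free parameter is $w$. It is the smallest fraction of a neighborhood that a region must fill for its recovery to be guaranteed. A smaller $w$ protects sharper corners and sparser textures, at the cost of larger constants. The bound on the distance from $\widehat f(x)$ to the nearest branch value holds for every fixed $w$, with no condition on the regions.

The bandwidth is selected through (2.2). Close branches take more observations to resolve, so a fit containing them must be tested on a wider window. The exponential factors make a known bound on the number of branches or their derivatives unnecessary. They were chosen to keep the proof short and are not recommendations for practice.

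## 4 Examples

### 4.1 Separated branches

Let $f=f_1$ on a set $G$ and $f=f_2$ elsewhere, where $\|f_1\|$ and $\|f_2\|$ are finite and $f_2>f_1$ on $\Omega$. Suppose only that $G$ or its complement contains a square, and that the errors are as in (S). The boundary of $G$ may spiral, have no tangents, or have positive area. Theorem A.3 gives

$$\sup_{x\in\Omega}\min_{k=1,2}|\widehat f(x)-f_k(x)|=O\big(n^{-2/3}(\log n)^{1/3}\big)\quad\text{a.s.}$$

Wherever the side containing $x$ fills a fraction $w$ of the neighborhoods of $x$, that side is chosen once $x$ is $C\sqrt{\log n}$ pixels from the boundary.

### 4.2 Small jumps

For two branches whose values at $x$ differ by $\kappa\le1$, equation (1.2) gives

$$\rho_n(a)=\min\big\{\kappa^{-4/3}(\log N/N)^{1/3},\ (\log N/N)^{1/7}\big\}.$$

For $K$ equally spaced values with spacing $\kappa\le1$,

$$\rho_n(a)\asymp\min\big\{\kappa^{-4(K-1)/3}(\log N/N)^{1/3},\ (\log N/N)^{1/(4K-1)}\big\}.$$

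By Theorem A.4, these slower rates are unavoidable when the jump set is unrestricted.

### 4.3 The role of the remaining conditions

The square in (S) cannot simply be dropped. Give $f$ independent random signs at the design points. The observations then have the same law as those from the surface $0$ with a random sign added to each error. No estimator can be close to a branch in both cases.

Some condition on the size of a region is also needed to recover its own height at the rate $\rho_n(a)$. A branch taken only on $B(x,d)$, with $d\ge1/n$, is seen through just $O(Nd^2)$ observations.

## 5 Concluding Remarks

Under (S), and when the branch values are separated, the heights of a jump surface can be estimated at the rate for a smooth surface without any smoothness of the JLCs. When the values are close, the cost is given by (1.2).

The procedure searches over labelings, so it lacks the explicit formula that makes the procedure of Qiu (2004) easy to use, and we have not studied it numerically. We do not know whether a fast algorithm has the same guarantees. The lower bounds use jump sets that become more intricate as $n$ grows. They do not rule out narrower strips, or better rates at small jumps, for curves known to be smooth.

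## Appendix

## A Statistical Properties Of The Procedure

In Theorems A.1–A.3 we assume (S) and fix $w$ and an integer $A_0\ge1$. The constants $c$ and $C$, and the meaning of "large $n$", depend only on $w$, $A_0$, $\sigma$, a bound on $|f|$, and the side and Lipschitz constant of the square in (S). Subject to these, $f$ may depend on $n$. Because $|\varphi(\xi)-1|\le\sigma^2\xi^2/2$, we can fix $u_0\in(0,1]$, depending only on $\sigma$, such that $|\varphi|\ge3/4$ on $[-u_0,u_0]$.

The first theorem contains all the probability needed for the upper bound.

**Theorem A.1** *For large $n$, there is an event $\mathcal E_n$ of probability at least $1-n^{-2}$ on which, for all $\xi\in\Xi$ and all rectangles $R$,*

$$\Big|\sum_{y\in R}\big\{e^{\mathrm i\xi z_y}-\varphi(\xi)e^{\mathrm i\xi f(y)}\big\}\Big|\le5(\#R\log N)^{1/2}, \tag{A.1}$$

$$|\widehat\varphi(\xi)-\varphi(\xi)|\le Cq^4/n. \tag{A.2}$$

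**Proof** Rectangles cut out at most $N^2$ sets of design points. Hoeffding's inequality for the real and imaginary parts shows that (A.1) fails with probability at most $4(2q+1)N^{2-25/4}$.

Let $b_y$ be $f(y)$ minus the mean of $f$ over the cell of $y$. For a cell or block $D$, let $\mu_D(\xi)$ and $v_D$ be the averages of $e^{\mathrm i\xi b_y}$ and $b_y^2$ over $D$. Since the $b_y$ average to zero,

$$|\mu_D(\xi)-1|\le v_D/2\qquad(|\xi|\le1). \tag{A.3}$$

For a single cell $S$, define $T_S$ as for blocks, and let $\bar\epsilon$ be the mean error in $S$. Then

$$T_S(\xi)=e^{-\mathrm i\xi\bar\epsilon}\,\nu^{-2}\sum_{y\in S}e^{\mathrm i\xi(b_y+\epsilon_y)}.$$

It follows that $E|T_S-\mu_S\varphi|^2\le2(\sigma^2+1)\nu^{-2}$ and

$$ET_S(\xi)=\mu_S(\xi)\,\varphi(\xi-\xi\nu^{-2})\,\varphi(-\xi\nu^{-2})^{\nu^2-1}=\mu_S(\xi)\varphi(\xi)+O(1/n).$$

Cells are independent, and a block has at least $cN/q^2$ points. Hence $E|T_D-\mu_D\varphi|^2\le Cq^2/n^2$ for each block and frequency.

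Call a block *typical* if $|T_D-\mu_D\varphi|\le q^3/n$ on $\Xi$. Blocks are atypical independently, each with probability at most $Cq^{-3}$. The probability that at least $q/2$ of the $q^2$ blocks are atypical is thus at most $(C/q)^{q/2}\le N^{-2}$. Let $\mathcal E_n$ be the event that fewer are atypical and that (A.1) holds.

For large $n$, at least $2q$ blocks lie in the square of (S), and these have $v_D\le C/n$. On $\mathcal E_n$, at least $q$ of them are typical. By (A.3), every retained block therefore has score at least $\sum_\Xi|\varphi|-Cq^4/n$. For a typical retained block,

$$\sum_{\xi\in\Xi}|\varphi(\xi)|\,\{1-|\mu_D(\xi)|\}\le Cq^4/n,$$

and all terms are nonnegative. Choose $\xi_0\in\Xi$ with $c\le\xi_0\le u_0$ and $4\xi_0\sup|f|\le1$. Then

$$2\{1-|\mu_D(\xi_0)|\}\ge1-|\mu_D(\xi_0)|^2=\frac1{(\#D)^2}\sum_{y,y'\in D}\big[1-\cos\{\xi_0(b_y-b_{y'})\}\big]\ge\tfrac23\xi_0^2v_D.$$

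So $v_D\le Cq^4/n$, and (A.3) gives $|T_D-\varphi|\le Cq^4/n$ on $\Xi$. More than half of the retained blocks are typical, which proves (A.2). ∎

From now on we work on $\mathcal E_n$ with $n$ large. Fix $x\in\Omega$ and branches $f_1,\dots,f_K$ with $K\le A_0$ and $\|f_k\|\le A_0$. Put $a=(f_1(x),\dots,f_K(x))$, and let $\rho$ be the least integer power of two that is at least $e^{2A_0^3/3}\rho_n(a)$. Then

$$\rho^{3/2}\Delta_a(\rho)^2\ge e^{A_0^3}\delta_n,\qquad \rho\le C\rho_n(a)\le n^{-c}. \tag{A.4}$$

Suppose that $f$ is a selection from these branches on $B(x,\rho^{1/2})$, and fix a corresponding labeling of the design points there.

A rectangle $R\subset B(x,\rho^{1/2})$ has $\#R\le CN\rho$. By (A.2) and (A.4), $\#R\,|\widehat\varphi-\varphi|\le(\#R\log N)^{1/2}$. Thus $f$ satisfies (2.1) on $R$ with 6 in place of 7. Also, $|\widehat\varphi|\ge1/2$ on $\Xi\cap[-u_0,u_0]$. Consequently, any $g$ that passes on such an $R$ satisfies

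$$\Big|\sum_{y\in R}\big\{e^{\mathrm i\xi f(y)}-e^{\mathrm i\xi g(y)}\big\}\Big|\le26(\#R\log N)^{1/2}\qquad(\xi\in\Xi,\ |\xi|\le u_0). \tag{A.5}$$

The true branches and labels, with $A_0$ and $\rho$, form an admissible fit. Write $\widehat A$, $\widehat\rho$, $\widehat a$, $g$ and $W=B(x,h)$ for the quantities belonging to the selected fit. Its minimality and (2.2) give

$$\widehat\rho\le\rho,\qquad \widehat A^3\le\log n,\qquad \tfrac14\delta_n^{1/3}\le h\le\rho^{1/2}. \tag{A.6}$$

The lower bound on $h$ uses $A^3/3-A^2\ge-4/3$ for $A\ge1$. In particular, both the true and the fitted branches have shares in $W$. The next theorem compares these two lists of branches.

**Theorem A.2** *In this setting, let $A=\max(A_0,\widehat A)$. There is a constant $\Lambda$, not depending on $x$, the branches or $\widehat A$, with the following property. If a branch $\psi_*$ in either list has share $\pi\ge w/(4A)$, then the branches $\psi$ in the other list with $|\psi(x)-\psi_*(x)|\le\Lambda\rho$ have total share at least $\pi/4$.*

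**Proof** Write the two lists together as $\psi_1,\dots,\psi_M$, where $M\le2A$. For a constant $\Lambda\ge1$ to be chosen, put

$$e_j=\psi_j-\psi_*,\qquad s_j=\sup_W|e_j|,\qquad \eta=\frac{w}{10^4A^2},\qquad \tau=\Lambda\rho.$$

For large $n$ we have $\tau\le1$.

*Step 1: a cluster around $\psi_*$.* At most $M-1$ of the $s_j$ are nonzero. Hence one of the $M$ intervals $(\eta^{2i+2}\tau,\eta^{2i}\tau]$, $0\le i<M$, contains none of them. Call it $(\eta^2t,t]$, and let

$$\mathcal C=\{j:s_j\le\eta^2t\}.$$

Members of $\mathcal C$ are within $\tau$ of $\psi_*$ on $W$. All other indices have $s_j>t$, and $\eta^2t\ge\eta^{4A}\tau$.

Let $\ell_j$ be the tangent plane of $e_j$ at $x$. On $W$,

$$|e_j-\ell_j|\le4Ah^2\le4Ae^{-2\widehat A^2}\rho\le\eta^2t,$$

provided that $\Lambda\ge4A\eta^{-4A}e^{-2\widehat A^2}$. This last expression is bounded over $\widehat A\ge1$, so a constant $\Lambda$ suffices. For $j\notin\mathcal C$ we get $|e_j-\ell_j|\le\eta^2s_j$ and $s_j/2\le\sup_W|\ell_j|\le2s_j$.

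*Step 2: removing the places where branches cross.* Partition $W$ into a $Q\times Q$ array of equal rectangular *tiles*, where $Q=\lceil\eta^{-2}\rceil$. By (A.6), $nh/Q\to\infty$ uniformly, so each tile has $(1+o(1))\#W/Q^2$ design points. For $j\notin\mathcal C$, the oscillation of $\ell_j$ on a tile is at most $4\eta^2s_j$, and that of $e_j$ is at most $6\eta^2s_j$.

Call a tile *good* if $|e_j|\ge\eta s_j$ throughout it for all $j\notin\mathcal C$. Any other tile is contained in $\{|\ell_j|\le4\eta\sup_W|\ell_j|\}$ for some $j\notin\mathcal C$.

For an affine $\ell$ with $\sup_W|\ell|=s>0$ and for $\theta\le1/2$, the set $\{|\ell|\le\theta s\}$ fills at most a fraction $8\theta$ of $W$. Indeed, if it meets $W$, then $\ell$ varies by at least $s/4$ across $W$ in one coordinate direction, and the bound holds on each line in that direction. The tiles that are not good therefore fill at most a fraction $32\eta M$ of $W$. They contain at most a fraction $128\eta A\le\pi/8$ of its design points.

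*Step 3: a function that vanishes outside the cluster.* By (A.6), there is a $u\in\Xi$ with $u_0/(4A^2)\le u\le u_0/(2A^2)$. Define

$$\Phi(y,v)=\prod_{j\notin\mathcal C}\sin\{u(v-\psi_j(y))\}.$$

Expanding the sines writes $\Phi$ as an average of terms $\alpha e^{\mathrm i\xi v}F(y)$. Here $|\alpha|=1$, $\xi\in\Xi$, $|\xi|\le uM\le u_0$, and $F=e^{-\mathrm i\chi}$ with $\|\chi\|\le uMA\le1$. Thus $|F|$, $|\partial_1F|$ and $|\partial_2F|$ are at most 1, and $|\partial_1\partial_2F|\le2$. Summation by parts in both coordinates gives, for any numbers $c_y$ and any rectangle $R\subset\Omega$,

$$\Big|\sum_{y\in R}F(y)c_y\Big|\le5\max_{R'\subset R}\Big|\sum_{y\in R'}c_y\Big|,$$

where the maximum is over rectangles. Together with (A.5), this shows that for every tile $R$,

$$\Big|\sum_{y\in R}\{\Phi(y,f(y))-\Phi(y,g(y))\}\Big|\le130(\#W\log N)^{1/2}. \tag{A.7}$$

Let $R$ be good, fix $y_0\in R$, and put $\Phi_R=\Phi(y_0,\psi_*(y_0))$. For $y\in R$, $i\in\mathcal C$ and $j\notin\mathcal C$,

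$$\psi_i(y)-\psi_j(y)=-e_j(y_0)(1+\theta)\quad\text{with }|\theta|\le7\eta.$$

Since $u|e_j|\le1$, the corresponding sine has a relative change of at most $14\eta$. Hence, on $R$,

$$\frac{\Phi(y,\psi_i(y))}{\Phi_R}\in[0.9,1.1]\quad(i\in\mathcal C),\qquad \Phi(y,\psi_i(y))=0\quad(i\notin\mathcal C). \tag{A.8}$$

*Step 4: a lower bound for $|\Phi_R|$.* For $j\notin\mathcal C$, we have $s_j\ge\eta^{4A}\langle e_j(x)\rangle_\tau$, and the $j$th factor of $\Phi_R$ has modulus at least $u\eta s_j/2$. Inserting further factors that are at most one gives

$$|\Phi_R|\ge(u\eta^{4A+1}/2)^{2A}\prod_{j\ne *}\langle e_j(x)\rangle_\tau. \tag{A.9}$$

Let $a'$ be the vector of values at $x$ of the list containing $\psi_*$, and $a''$ that of the other list. The first list contributes at least $\Delta_{a'}(\tau)$ to the product. In the other list, let $\psi_{j_0}(x)$ be the value nearest to $\psi_*(x)$. Its factor is at least $\tau$, and the remaining members satisfy $|e_j(x)|\ge|\psi_j(x)-\psi_{j_0}(x)|/2$. That list therefore contributes at least $2^{-A}\tau\Delta_{a''}(\tau)$.

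Now $\tau\ge\rho\ge\widehat\rho$. By (A.4), and by (2.2) for the selected fit,

$$\tau\Delta_a(\tau)\Delta_{\widehat a}(\tau)\ge\frac{\Lambda\rho\,e^{\widehat A^3/2}\delta_n}{(\rho\widehat\rho)^{3/4}}\ge\frac{\Lambda e^{\widehat A^3/2}\delta_n}{\widehat\rho^{1/2}}=\Lambda e^{\widehat A^3/2-\widehat A^2}\frac{\delta_n}{h}.$$

Substitution in (A.9) yields, with $C$ independent of $\Lambda$,

$$|\Phi_R|\ge\Lambda\exp\{\widehat A^3/2-CA^2\log(2A)\}\,\delta_n/h. \tag{A.10}$$

*Step 5: comparing shares.* Let $\pi'$ be the total share of the members of $\mathcal C$ in the list not containing $\psi_*$. Divide (A.7) by $|\Phi_R|\,\#W$ and sum over the good tiles. Using (A.8), (A.10), Step 2 and $\#W\ge Nh^2/2$, and absorbing the factor $Q^2$ into the exponential, we obtain

$$0.9\cdot\tfrac78\pi-1.1\pi'\le\Lambda^{-1}\exp\{CA^2\log(2A)-\widehat A^3/2\}.$$

Since $A=\max(A_0,\widehat A)$, one constant $\Lambda$ makes the right side at most $w/(8A)$ for all $\widehat A\ge1$. This is at most $\pi/2$, and so $\pi'\ge\pi/4$. ∎

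We can now state the main result.

**Theorem A.3** *Assume (S), and fix $w\in(0,1]$ and an integer $A_0\ge1$. There is a constant $C_*$ such that, for large $n$, the following holds with probability at least $1-n^{-2}$, simultaneously for all $x\in\Omega$ and all $f_1,\dots,f_K$ with $K\le A_0$ and $\|f_k\|\le A_0$.*

*Put $a=(f_1(x),\dots,f_K(x))$ and $H=C_*\rho_n(a)^{1/2}$, and suppose that $f$ is a selection from $f_1,\dots,f_K$ on $B(x,H)$.*

*(i) With no further condition,*

$$\min_k|\widehat f(x)-f_k(x)|\le C_*\rho_n(a).$$

*(ii) Suppose also that some $k$ satisfies these two conditions.*

- *(T) For every $r\in[\delta_n^{1/3}/4,H]$, we have $f=f_k$ at a fraction at least $w$ of the design points of $B(x,r)$.*
- *(D) We have $f=f_k$ on $B(x,C_*\delta_n/\kappa)$, where $\kappa$ is the smallest of 1 and the nonzero numbers $|a_j-a_k|$.*

*Then*

$$|\widehat f(x)-f(x)|\le C_*\rho_n(a).$$

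**Proof** Work on $\mathcal E_n$, and take $C_*$ large enough that $H\ge\rho^{1/2}$. The fitted branch of every candidate has share at least $w/(4A)$. By Theorem A.2, every candidate is within $\Lambda\rho$ of some $a_j$. With (A.4), this proves (i).

For (ii), choose the true labeling to use $k$ wherever $f=f_k$. By (T) and (A.6), $f_k$ has share at least $w$ in $W$. By Theorem A.2, the fitted branches with values within $\Lambda\rho$ of $a_k=f(x)$ have total share at least $w/4$. One of these values, say $v$, is therefore a candidate.

Let

$$r=\min\{C_*\delta_n/\kappa,\ c\delta_n/\rho,\ c\delta_n^{1/2}\},$$

where $c$ is small and does not depend on $C_*$. For large $n$, we have $\delta_n\le r\le\rho^{1/2}$ and $Nr^2/2\le\#B(x,r)\le9Nr^2$. On $B(x,r)$, condition (D) gives

$$|f-v|\le\Lambda\rho+2A_0r\le\delta_n/(3r).$$

For $R=B(x,r')$ with $r'\le r$, replacing $f$ by $v$ thus changes the sum in (2.1) by at most $(\#R\log N)^{1/2}\max_\Xi|\widehat\varphi|$. Decreasing $c$ halves this bound, and $|\widehat\varphi|\le2$. As $f$ satisfies (2.1) with the constant 6, the candidate $v$ passes on all these sets. By the last step of the procedure, so does $\widehat f(x)$.

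By (i), $|\widehat f(x)-f(x)|\le2A_0+1$. Apply (A.5) on $B(x,r)$ to the constant $\widehat f(x)$, at a frequency bounded away from zero and at most $\min\{u_0,(2A_0+1)^{-1}\}$. This gives

$$|\widehat f(x)-f(x)|\le C(\delta_n/r+r)\le C(\kappa/C_*+\rho+\delta_n^{1/2}), \tag{A.11}$$

with $C$ independent of $C_*$.

Choose $j$ with $|\widehat f(x)-a_j|\le\Lambda\rho$, and put $\gamma=|a_j-a_k|$. It suffices to show that $\gamma\le C\rho$, so suppose that $\gamma>\rho$. Then $\kappa\le\gamma$. Moreover $\Delta_a(\rho)\le\gamma$, so (A.4) gives $\delta_n^{1/2}\le\rho^{3/4}\gamma$. By (A.11),

$$\gamma\le C\rho+C(C_*^{-1}+\rho^{3/4})\gamma.$$

For large $C_*$ and $n$, the last term is at most $\gamma/2$. This proves (ii). ∎

To compare this with the theorem of Qiu (2004), let $f$ be fixed. Call $x$ a *separated point* if, near $x$, the surface is a selection from finitely many branches of finite norm whose values at $x$ are distinct. One branch is allowed. Put $r_n=n^{-2/3}(\log n)^{1/3}$.

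**Corollary A.1** *Under (S), the following hold almost surely.*

*(i) If $f$ is twice continuously differentiable near a compact set $E\subset(0,1)^2$, then $\sup_E|\widehat f-f|=O(r_n)$.*

*(ii) At every separated point $x$, the distance from $\widehat f(x)$ to the set of limits of sequences $f(x_m)$ with $x_m\to x$ is $O(r_n)$.*

*(iii) On any compact set of separated points, with branches taken from a finite cover by the neighborhoods in the definition, both conclusions of Theorem A.3 hold uniformly with rate $O(r_n)$. The radius in (D) is then $O(\sqrt{\log n}/n)$.*

**Proof** By the Borel–Cantelli lemma, $\mathcal E_n$ occurs for all large $n$. Shrink the neighborhood of each separated point so that the differences between its branches are bounded away from zero there. A finite subcover gives a common $A_0$, a common lower bound on these differences, and a common radius on which $f$ is a selection. Then $\Delta_a$ and $\kappa$ are bounded below, so $\rho_n(a)=O(r_n)$ and (iii) follows. Part (i) is the case of one branch, obtained by multiplying $f$ by a cutoff function. For (ii), first discard the branches that are not taken arbitrarily near $x$. ∎

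A point on a JLC is separated whenever the adjoining pieces extend to branches with distinct values there, whether or not the point is singular. The value of $f$ on the curve itself is a convention, which is why (ii) is stated in terms of limits.

The last theorem shows that the rate and the radius in (D) are sharp in order.

**Theorem A.4** *Let the errors be standard normal, and let $\widetilde f_n$ be any sequence of estimators.*

*(i) Fix $K\ge1$, $L>0$ and $C_0\ge1$. There are $w_0=w_0(K)>0$ and $c=c(K,L,C_0)>0$ with the following property. For any sequence $a=a^{(n)}\in[-L,L]^K$ and all large $n$, there are branches with*

$$\|f_k\|\le L+1,\qquad \sup_\Omega|f_k-a_k|\le(2K+1)\rho_n(a),$$

*a selection $f$ from them that is constant on $[0,1/4]^2$, and a finite set $X_n\subset\Omega$, such that*

$$P\Big\{\max_{x\in X_n}\min_k|\widetilde f_n(x)-f_k(x)|\ge c\rho_n(a)\Big\}\to1.$$

*At each point of $X_n$, conditions (T) and (D) hold with $w=w_0$ and $C_*=C_0$.*

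*(ii) There is a $c>0$ with the following property. For any sequence $\kappa\in[\delta_n^{2/7},1]$ and all large $n$, there are a selection $f$ from the constants $0$ and $\kappa$ that is constant on $[0,1/4]^2$, and a finite set $X_n\subset\Omega$, such that*

$$P\Big\{\max_{x\in X_n}|\widetilde f_n(x)-f(x)|\ge\kappa/2\Big\}\to1.$$

*At each point of $X_n$, conditions (T) and (D) hold with $w=1/4$ and $C_*=c$.*

In (i), let $a'$ be the vector of branch values at any point. Then $\Delta_{a'}(t)\asymp\Delta_a(t)$ at $t=\rho_n(a)$, which implies $\rho_n(a')\asymp\rho_n(a)$. The lower bound therefore matches both parts of Theorem A.3. In (ii), the error $\kappa/2$ is of larger order than $\rho_n((0,\kappa))$ whenever $\kappa/\delta_n^{2/7}\to\infty$.

**Proof** We use a standard testing argument. Suppose that $m$ independent fair bits govern independent parts of the data, and that the two laws for each bit have Kullback–Leibler divergence at most $\frac12\log m$. The inequality $\int\min(p_0,p_1)\ge\frac12\exp\{-\mathrm{KL}(p_1,p_0)\}$ (Tsybakov 2009, Lemma 2.6) shows that each bit has Bayes error at least $m^{-1/2}/4$. The posterior is a product, so any rule recovers all bits with probability at most

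$$(1-m^{-1/2}/4)^m\to0\qquad(m\to\infty). \tag{A.12}$$

The labels below are constant on *pixels*, the half-open squares of side $1/n$ centered at the design points.

(i) Write $\rho=\rho_n(a)$, and number the $a_k$ in increasing order. Put

$$b_k=a_k+2k\rho,\qquad D_k=\prod_{j\ne k}|b_j-b_k|,\qquad D=D_{k_*}=\min_kD_k.$$

The $b_k$ are at least $2\rho$ apart, and $D\asymp\Delta_a(\rho)$. Hence $\rho^3D^4\asymp\delta_n^2$.

Let $h=C_0\rho^{1/2}$ and $d=C_0\delta_n/\rho$, so that $d\le h$. Place $m\asymp h^{-2}$ disjoint squares $B(x_l,h)$ in $[1/2,3/4]^2$, and let $X_n$ be the set of their centers. By (1.3), $m\ge N^{1/(8K)}$ for large $n$. Fix a smooth $\omega$ with support in $(-1,1)^2$, $0\le\omega\le1$ and $\omega(0)=1$. For a small $\lambda\in(0,1]$ and independent fair bits $\theta_l$, set

$$t_l(y)=\lambda\rho\,\omega\{(y-x_l)/h\},\qquad f_k=b_k+\sum_l\theta_lt_l.$$

These branches have the stated bounds if $\lambda$ is small.

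We next choose the labels. For $0<t\le\rho$, consider the $2K$ nodes

$$b_1<b_1+t<\dots<b_K<b_K+t.$$

Their divided difference has the coefficient $\prod_{v'\ne v}(v-v')^{-1}$ at the node $v$. The coefficients sum to zero. They are negative at each $b_k$ and positive at each $b_k+t$, and at both nodes their modulus is of order $1/(tD_k^2)$, with constants depending only on $K$. Dividing the moduli by the sum $Z\asymp1/(tD^2)$ of the positive coefficients gives probability measures $P_{0,t}$ on $\{b_k\}$ and $P_{1,t}$ on $\{b_k+t\}$. Each gives the index $k_*$ probability at least $2w_0$, for some $w_0(K)>0$.

Let $p_{0,t}$ and $p_{1,t}$ be their convolutions with the standard normal density $\phi$. By the mean value theorem for divided differences,

$$|p_{1,t}(z)-p_{0,t}(z)|\le Z^{-1}\sup_{|v|\le L+1}|\phi^{(2K-1)}(z-v)|.$$

Also, $p_{0,t}(z)\ge\inf_{|v|\le L+1}\phi(z-v)$. Therefore

$$\mathrm{KL}(p_{1,t},p_{0,t})\le\int\frac{(p_{1,t}-p_{0,t})^2}{p_{0,t}}\le CZ^{-2}\le Ct^2D^4.$$

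Consider the design points $y$ with $t_l(y)>0$ for some $l$ and whose pixels meet none of the squares $B(x_{l'},d)$. Given the bits, draw their labels independently according to $P_{\theta_l,t_l(y)}$. Use the label $k_*$ everywhere else. Condition (D) then holds at each $x_l$, since the gaps are at least $\rho$. By Hoeffding's inequality and a union bound over at most $N^2$ rectangles, (T) holds at all $x_l$ with probability tending to one.

After averaging over the labels, the divergence associated with one bit is at most

$$CN\lambda^2\rho^2(h^2D^4+d^2)\le CC_0^2\lambda^2\log N.$$

This is at most $\frac12\log m$ for small $\lambda$. The two possible sets of branch values at $x_l$ are at distance $\lambda\rho$ from each other. An estimator that is less than $\lambda\rho/2$ from a branch value at every $x_l$ therefore recovers all the bits. By (A.12), this event has probability tending to zero under the random choice of $f$. Some realization of $f$ satisfying (T) then has the asserted property.

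(ii) Place $m\asymp\delta_n^{-1}$ disjoint squares $B(x_l,\delta_n^{1/2})$ in $[1/2,3/4]^2$, and let $d=c\delta_n/\kappa=o(\delta_n^{1/2})$. Set $f=\theta_l\kappa$ on the pixels meeting $B(x_l,d)$, and $f=0$ on $[0,1/4]^2$. Elsewhere let $f$ alternate between $0$ and $\kappa$ on a checkerboard of pixels.

In each neighborhood of $x_l$ occurring in (T), the altered pixels around the other centers form a fraction $o(1)$. So (T) and (D) hold as stated. The divergence for one bit is at most $CNd^2\kappa^2=Cc^2\log N$, which is at most $\frac12\log m$ for small $c$. An error below $\kappa/2$ at every $x_l$ recovers all the bits, and (A.12) completes the proof. ∎
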